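# Counting Surfaces or Counting Lists? A Short Proof of the Order-Blind Accuracy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiset of a sequence of group elements determines their product modulo the commutator subgroup. Zhang and Li (2026) proved that, for independent uniform elements of a finite group, it reveals little else: the best accuracy attainable from the multiset decreases to the reciprocal of the order of that subgroup, at an explicit exponential rate. Their proof of this rate passes through polygon gluings and the closed formula for Hultman numbers. We give a short proof of the full theorem, with the same constants, that needs neither. We express accuracy as an average of matrix correlations and bound each correlation through the chance that the shuffled steps of a walk still form a walk. An injection into lists with one divider then gives the rate. The only outside facts used are the basic orthogonality relations for finite groups.

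## 1 Introduction

A predictor that ignores the order of its inputs can still learn something about their product. For permutations, it can compute the parity. How much more it can learn matters for state tracking, where networks are trained to output running products in a group (Liu et al., 2023).

Zhang and Li (2026, Theorem 2) answer this question with a bound valid for every finite group and every length. They convert accuracy to a squared distance from uniform and expand that distance by Plancherel's identity. They then identify the free matrix indices with the vertices of a glued polygon, import the enumeration of these gluings, and sum it using Stirling numbers. They also give an elementary argument with blocks of inputs, but its rate depends on the group and it does not yield the stated bound.

We keep two ideas from their first proof: applying Schur orthogonality to a second moment, and comparing every dimension with dimension two. The remaining steps can be removed or replaced.

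1. **Accuracy as an average of correlations.** One character identity separates the limiting accuracy from the error. No distance between distributions is introduced, and no Fourier transform of a coset is computed (§3, App. A.1).
2. **From surfaces to lists.** We pass to dimension two before counting. The count is then a one-paragraph injection, which replaces the gluings, the Hultman formula and the Stirling summation (§3, App. A.3).

## 2 Background and preliminaries

**Prediction from a multiset.** Let $G$ be a finite group with identity $e$, let $K=[G,G]$, and put $f=|K|$. The inputs $x_1,x_2,\ldots$ are independent and uniform on $G$. Write $q_t=x_1\cdots x_t$, and let $M_t$ be the multiset of the first $t$ inputs. An *order-blind prediction* is a random element $\hat q_t=\psi(M_t)$ of $G$. The best choice of $\psi$ returns a most likely product for each multiset, so the optimal accuracy is

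$$
C_t=\max_\psi\Pr\bigl(\psi(M_t)=q_t\bigr)=\mathbb E\Bigl[\max_{g\in G}\Pr(q_t=g\mid M_t)\Bigr].
$$

**Orthogonality.** Let $\pi$ range over the inequivalent irreducible unitary representations of $G$, with dimensions $d_\pi$. We use two textbook identities (Serre, 1977, §§2.2 and 2.4). For $g\in G$ and for $x$ uniform on $G$,

$$
\sum_\pi d_\pi\operatorname{tr}\pi(g)=|G|\,\mathbf 1\{g=e\}, \tag{1}
$$

$$
\mathbb E\bigl[\pi(x)_{ab}\,\overline{\pi(x)_{a'b'}}\bigr]=\frac1{d_\pi}\,\mathbf 1\{(a,b)=(a',b')\}. \tag{2}
$$

By (1) at $g=e$, the weights $w_\pi=d_\pi^2/|G|$ sum to one. The one-dimensional representations are the $|G|/f$ characters of the abelian group $G/K$, so their total weight is $1/f$.

**Correlation.** For random $d\times d$ matrices, we use the inner product

$$
\langle A,B\rangle=\tfrac1d\,\mathbb E\operatorname{tr}(AB^*).
$$

A random matrix that is always unitary has norm one.

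## 3 The accuracy limit from shuffled walks

We prove the following statement.

**Theorem 1 (Order-blind accuracy; Zhang and Li, 2026).** *For every finite group $G$ and every $t\ge1$,*

$$
0\le C_t-\frac1f\le\Bigl(1-\frac1f\Bigr)\sqrt{\frac{t+3}{2^{t+1}}}.
$$

*Moreover, the sequence $C_t$ is non-increasing, and its limit is $1/f$.*

Where does the factor under the square root come from? An entry of a matrix product is a sum over walks on the index set, and reordering the factors reorders the steps of those walks.

A *walk* on $d$ vertices is any sequence $i=(i_0,\ldots,i_t)\in\{0,\ldots,d-1\}^{t+1}$. For $1\le s\le t$, its step $s$ *leaves* $i_{s-1}$ and *enters* $i_s$. These two vertices may coincide. We call a permutation $\theta\in S_t$ *valid for $i$* if the steps, taken in the order $\theta(1),\ldots,\theta(t)$, again form a walk from $i_0$ to $i_t$. Explicitly,

$$
i_{\theta(1)-1}=i_0,\qquad i_{\theta(r+1)-1}=i_{\theta(r)}\quad(1\le r<t),\qquad i_{\theta(t)}=i_t. \tag{3}
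$$

Let $p_t(d)$ be the probability of (3) when $i$ and $\theta$ are independent and uniform.

**Lemma 1 (Correlation without order).** *For every irreducible $\pi$ and every order-blind prediction $\hat q_t$,*

$$
\bigl|\langle\pi(q_t),\pi(\hat q_t)\rangle\bigr|^2\le p_t(d_\pi).
$$

The right side depends on the group only through a dimension. What remains is a question about walks.

**Lemma 2 (Shuffling a walk).** *For all $d\ge2$ and $t\ge1$,*

$$
p_t(d)\le\frac{t+3}{2^{t+1}}.
$$

Accuracy is the average of the correlations in Lemma 1 with weights $w_\pi$. Thus $1/f$ in Theorem 1 is the weight of the one-dimensional representations, $1-1/f$ is the weight of the others, and the square root bounds each of the latter correlations. Appendix A contains the complete proof.

## 4 Related work

**Order-blind limits.** Theorem 1 is due to Zhang and Li (2026). Besides the two ideas credited in §1, we follow them in obtaining the lower bound from the abelianization and monotonicity from removing the last input. Their longer calculation also gives a closed formula for the mean squared bias in each group. The theorem does not need that formula, and we do not rederive it. Sarkar et al. (2026) obtain related accuracy ceilings for commutative layers, as limits under mixing rather than bounds at finite length.

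**Permuted products and Hultman numbers.** Cherniavsky et al. (2014) relate Hultman numbers to the probability that a reordering preserves a product in a finite group. Alexeev and Zograf (2011) interpret these numbers through polygon gluings and matrix integrals. Their closed form is the Zagier–Stanley formula for the number of cycles in a product of two long cycles (Zagier, 1995; Stanley, 2011). Chen (2019) gives a combinatorial treatment. The bound in Lemma 2 is a consequence of that formula, so its value is not new. We supply a direct proof.

**Exit lists.** Recording a tour by the order of its exits from each vertex, and examining the last exits, is the idea behind the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951). Lass (2001) and Bernardi (2012) use that theorem to count one-face maps. The closest argument to ours is due to Mui (2024, §3), who treats products of long cycles through pairs of Eulerian tours, last-exit trees and a Prüfer-type code. Our injection is a two-vertex form of the exit-list idea. With two vertices no trees need to be counted, and a single list records both the walk and its reordering.

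## 5 Conclusion

The order-blind accuracy bound follows from orthogonality, the Cauchy–Schwarz inequality and a count of lists. The enumeration of polygon gluings by genus can be avoided because the theorem needs only an upper bound, and only in dimension two.

## A Proofs

### A.1 From correlations to accuracy

We first deduce Theorem 1 from the two lemmas.

**The upper bound.** Apply (1) to $g=q_t\hat q_t^{-1}$ and take expectations. This gives

$$
\Pr(\hat q_t=q_t)=\sum_\pi w_\pi\,\langle\pi(q_t),\pi(\hat q_t)\rangle.
$$

The terms with $d_\pi=1$ have total weight $1/f$ and correlations of modulus at most one. Lemmas 1 and 2 apply to all the other terms. Hence every order-blind prediction satisfies

$$
\Pr(\hat q_t=q_t)\le\frac1f+\Bigl(1-\frac1f\Bigr)\sqrt{\frac{t+3}{2^{t+1}}}.
$$

**The lower bound.** Since $G/K$ is abelian, $M_t$ determines the coset $q_tK$. One of its $f$ elements has conditional probability at least $1/f$, so $C_t\ge1/f$. The two bounds give $C_t\to1/f$.

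**Monotonicity.** Let $\psi$ be optimal at length $t+1$, and write $M_t+x$ for $M_t$ with one more copy of $x$. Conditioning on $x_{t+1}$ gives

$$
C_{t+1}=\frac1{|G|}\sum_{x\in G}\Pr\bigl(\psi(M_t+x)\,x^{-1}=q_t\bigr)\le C_t,
$$

because, for each fixed $x$, the element $\psi(M_t+x)\,x^{-1}$ is an order-blind prediction at length $t$. ∎

### A.2 From matrix entries to walks

**Proof of Lemma 1.** Write $d=d_\pi$ and $q^\theta=x_{\theta(1)}\cdots x_{\theta(t)}$. The inputs are exchangeable, so

$$
S:=\mathbb E[\pi(q_t)\mid M_t]=\frac1{t!}\sum_{\theta\in S_t}\pi(q^\theta).
$$

Both $S$ and $\pi(\hat q_t)$ are functions of $M_t$, and the latter has norm one. By Cauchy–Schwarz,

$$
\bigl|\langle\pi(q_t),\pi(\hat q_t)\rangle\bigr|^2=\bigl|\langle S,\pi(\hat q_t)\rangle\bigr|^2\le\langle S,S\rangle=\langle\pi(q_t),S\rangle.
$$

Fix $\theta$. Expanding both matrix products and using independence of the inputs gives

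$$
\langle\pi(q_t),\pi(q^\theta)\rangle=\frac1d\sum_{i,j}\ \prod_{r=1}^t\mathbb E\Bigl[\pi(x_{\theta(r)})_{i_{\theta(r)-1},\,i_{\theta(r)}}\ \overline{\pi(x_{\theta(r)})_{j_{r-1},\,j_r}}\Bigr],
$$

where $i,j$ range over walks with $i_0=j_0$ and $i_t=j_t$. By (2), the product equals $d^{-t}$ if step $r$ of $j$ equals step $\theta(r)$ of $i$ for every $r$, and it vanishes otherwise. Given $i$, such a walk $j$ exists exactly when $\theta$ is valid for $i$, and it is then unique. Therefore

$$
\langle\pi(q_t),\pi(q^\theta)\rangle=\frac{\#\{i:\theta\text{ is valid for }i\}}{d^{\,t+1}}.
$$

Averaging over $\theta$ yields $\langle\pi(q_t),S\rangle=p_t(d)$. ∎

### A.3 From walks to lists

**Proof of Lemma 2.** For fixed $\theta$, the conditions (3) are equalities between coordinates of $i$. They hold with probability $d^{-c}$, where $c\ge0$ depends only on $\theta$. So it suffices to treat $d=2$. By symmetry between the two vertices, we may condition on $i_t=0$. This leaves $2^t\,t!$ equally likely pairs $(i,\theta)$.

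Encode each valid pair by the following arrangement of the step numbers $1,\ldots,t$ and one bar:

$$
(\text{steps leaving }1)\ \big|\ (\text{steps leaving }0).
$$

On each side, list the steps in the order in which the reordered walk takes them. Either side may be empty. The list determines $i$, since $i_{s-1}=1$ exactly when $s$ is left of the bar. It then determines $\theta$: start at $i_0$, and repeatedly take the first unused step listed for the current vertex. The encoding is therefore injective.

The reordered walk ends at $0$, so its last step leaving $1$, if there is one, enters $0$. Consequently, if a number $s<t$ stands immediately left of the bar, then $i_s=0$, and $s+1$ stands right of the bar.

For each $s<t$, treat "$s\,|$" as one symbol. There are $t!$ arrangements containing it, and $s+1$ precedes it in half of them. None of these $t!/2$ arrangements encodes a valid pair, and they are distinct for distinct $s$. Hence

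$$
p_t(2)\le\frac{(t+1)!-(t-1)\,t!/2}{2^t\,t!}=\frac{t+3}{2^{t+1}}.\qquad∎
$$

**An example of the encoding.** The walk $i=(1,1,0,1,0)$ has the valid reordering $\theta=(4,3,1,2)$, which visits $1,0,1,1,0$. Its list is $4\ 1\ 2\mid 3$. Step $2$ stands immediately left of the bar, and step $3$ stands to the right, as required.
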